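# Fair, Low-Cost Hierarchical Clustering with Constant Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Knittel et al. [2023b] use simple tree operators to make any hierarchical clustering fair, while enlarging the smallest cluster around each pair of points by only a polylogarithmic factor. We ask how many operations it takes to *keep* such a guarantee as points are inserted, deleted and recolored. For any fixed slack in the fairness bounds, we show that a constant number of subtree moves per update suffices, amortized and deterministically. The moved subtrees contain $O(\log n/\log\log n)$ points per update, and we prove that this is optimal for deterministic algorithms. Constant recourse therefore requires moving whole subtrees. In contrast, if an update may itself move a subtree of the input, then $n/\mathrm{polylog}(n)$ moves per update are needed.

## 1 Introduction

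A hierarchical clustering arranges data in nested groups, so that one structure can answer both broad and narrow queries. When the points belong to protected classes, or *colors*, the narrow groups can easily exclude a class altogether. Chierichetti et al. [2017] addressed this in flat clustering by requiring every cluster to represent each color in proportion.

Ahmadian et al. [2020] carried this requirement over to hierarchies and gave an $\tilde O(n^{5/6})$-approximation for the cost function of Dasgupta [2016]. Knittel et al. [2023a] improved the factor to $n^\delta\,\mathrm{polylog}(n)$ for approximate fairness, by editing a given unfair hierarchy with tree operators. Knittel et al. [2023b] reduced the loss from editing to $O(\log^2 n)$. Their bound holds for each pair of points separately, a property we call low *stretch*. They also stress that the list of edits explains the result to a user.

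Their motivating example is a news database in which each topic must return both conservative and liberal articles. Such a database changes daily. Suppose a story breaks and a thousand articles of one leaning arrive under a single topic. They must share clusters with articles of the other leaning, which have to come from other topics. Low stretch forces those articles to bring their neighbors along, at every scale, and the neighbors have fair clusters of their own. The next story may then break among the borrowed articles. So we ask:

> *How many tree operations per update does it take to keep a hierarchy fair and of low stretch?*

To our knowledge this has not been studied, and rerunning a static algorithm gives only the trivial bound of $O(n)$. Existing dynamic results concern flat clustering [Lattanzi and Vassilvitskii, 2017], flat fair partitions [Advani and Asudeh, 2026], or hierarchies without fairness [Yu et al., 2025]. The closest classical problem is list labeling, where densities must also be controlled at every scale. There, deterministic algorithms with linear space take $\Theta(\log^2 n)$ moves per update [Itai et al., 1981; Bulánek et al., 2012]. One might expect a similar answer here.

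### 1.1 Our Contributions

We show that the answer is a constant.

**Theorem 1 (High-Level).** *Fix the number of colors and any positive slack in the fairness bounds. As an input hierarchy undergoes insertions, deletions and recolorings, a deterministic algorithm maintains a fair hierarchy of polylogarithmic stretch with $O(1)$ subtree moves per update, amortized. The moved subtrees contain $O(\log n/\log\log n)$ points per update. In general, no deterministic algorithm of polylogarithmic stretch moves asymptotically fewer.*

In particular, whenever the input is a $\gamma$-approximation for cost, our output is a fair $\gamma\,\mathrm{polylog}(n)$-approximation. The number of moves does not depend on the number of colors, and the fairness error does not compound with depth.

Theorems 2 and 3 are the precise statements. For two colors, margin $\epsilon\le1/16$ and stretch $K$, they show that the optimal number of moved points per update is
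$$\Theta\left(\frac{\log n}{\epsilon\log K}\right)$$
whenever $(\epsilon^{-1}\log n)^{C}\le K\le n^{1/6}$, where $C$ is an absolute constant. Theorem 4 shows that the result cannot extend to updates that move subtrees of the input.

We use several earlier ideas. Our bottom clusters play the role of the fairlets of Chierichetti et al. [2017]. Our starting point is a balanced decomposition tree in the style of Bhatt and Leighton [1984], computed by the rounding method of Beck and Fiala [1981] (compare Alon and Graur [2021]). Distributing a resource through a growing tree in packages of geometric sizes goes back to Afek et al. [1996]. In our setting the packages themselves receive updates, and the traffic on every single edge must be bounded, for which we use exponential weights as in online routing [Aspnes et al., 1997]. Our adversary follows a nested chain of regions, as list labeling adversaries do [Dietz et al., 2004; Bulánek et al., 2012]. All proofs are self-contained.

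## 2 Preliminaries

### 2.1 The Vanilla Problem

A *hierarchy* $T$ on a point set $V$ is a rooted tree with leaf set $V$ in which every internal node has at least two children. The leaves below a node $v$ form a *cluster*, of size $n_T(v)$. For distinct points $y,z$, let $n_T(y,z)$ be the size of the smallest cluster containing both. Given similarities $w\ge0$, Dasgupta's cost is $\mathrm{cost}(T)=\sum_{\{y,z\}}w(y,z)\,n_T(y,z)$.

**Definition 1.** A hierarchy $F$ has **stretch** $K$ with respect to $T$ if $n_F(y,z)\le K\,n_T(y,z)$ for all distinct $y,z$.

Equivalently, $\mathrm{cost}(F)\le K\,\mathrm{cost}(T)$ for every $w$. Our input is a binary hierarchy $T$, of any shape, whose points have colors in $[\lambda]$. It changes online.

**Definition 2.** An **update** does one of the following:

- inserts a point as the sibling of any node of $T$, under a new parent;
- deletes a point and suppresses its parent;
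- changes the color of a point.

### 2.2 Fairness Constraints

Let $\ell(C)$ be the number of elements of color $\ell$ in $C$, and fix $\alpha,\beta\in(0,1)^\lambda$. A *bottom cluster* is the cluster of an internal node whose children are all leaves.

**Definition 3** (Knittel et al. [2023a])**.** A hierarchy is **fair** if every point lies in a bottom cluster, and $\alpha_\ell|C|\le\ell(C)\le\beta_\ell|C|$ for every color $\ell$ and every non-singleton cluster $C$.

The whole of $V$ is a cluster, so it must obey these bounds. We assume that it does so with some room.

**Definition 4.** An update sequence has **margin** $\epsilon>0$ if $\alpha_\ell+\epsilon\le\ell(V)/|V|\le\beta_\ell-\epsilon$ for all $\ell$ at all times.

### 2.3 Tree Operators

We need only the subtree deletion and insertion operator of Knittel et al. [2023a], in its form for non-binary trees.

**Definition 5.** A **move** detaches a subtree and suppresses its parent if only one child remains. It then reattaches the subtree, either as a child of an internal node or as the sibling of any node under a new parent. Its **volume** is the number of points in the subtree.

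Adding a new point to the output, or removing a deleted one, counts as a move of volume 1. Merging or splitting bottom clusters is not a primitive operation, so it is paid for point by point. The output must be fair and of low stretch after each update has been processed.

The hierarchy *induced* on $A\subseteq V$ consists of the nonempty intersections of clusters with $A$.

**Lemma 1.** *If $F$ and $F'$ induce the same hierarchy on $V\setminus Y$, then at most $|Y|$ single-leaf moves turn $F$ into $F'$. Conversely, moving subtrees whose points all lie in $Y$ preserves the hierarchy induced on $V\setminus Y$.*

## 3 Main Algorithm

This section describes the algorithm and the steps of its analysis. The proofs are in Appendix B.

**Theorem 2.** *Consider an update sequence with margin $\epsilon$ in which $|V|\le n$ throughout, and let $h\ge32\log_2n$ be a power of two. A deterministic polynomial-time algorithm maintains a hierarchy $F$ such that:*

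1. *$F$ is fair.*
2. *$F$ has stretch $O(\lambda\epsilon^{-2}h^8)$ with respect to the current $T$.*
3. *For every $u$, the first $u$ updates cause $O(u/\epsilon)$ moves, of total volume $O\big(u\epsilon^{-1}(1+\log_hn)\big)$.*

We keep the points in small fair *cells*. A cell that has changed too much is averaged with a fresh one (Section 3.1). We choose the fresh cells so that few edges of $T$ cross any edge of an auxiliary tree on the cells (Section 3.2). Splitting an overgrown cluster then separates few edges of $T$, and repairing them costs very little (Section 3.3).

### 3.1 Fair Cells

We work in *epochs*. An epoch that starts with $m$ points lasts $\lceil\epsilon m/800\rceil$ updates. Its last update is handled by building the next epoch's structure from scratch.

Let $b_0=10(\lambda+1)h/\epsilon$. If $m<hb_0$, we keep all points in one bottom cluster for the epoch. Otherwise, set
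$$L=\lfloor\log_h(m/b_0)\rfloor,\qquad N=h^L,\qquad b=m/N,\qquad q=\lfloor\epsilon b/10\rfloor .$$
Then $1\le L\le h/32$, $\;b_0\le b<hb_0$, and $q\ge\max(\lambda+1,\epsilon b/20)$.

Give the internal nodes of $T$ the extra color $0$. We store *all nodes* of $T$ in $N$ cells. Let $\mu_\ell$ be the number of nodes of color $\ell$ at the start of the epoch, divided by $N$.

The cells sit at leaves of a rooted tree $S$, the *scaffold*, which starts as the complete binary tree with $N$ leaves. The *congestion* of an edge $e$ of $S$ is the number of edges of $T$ that join a node stored below $e$ to a node stored elsewhere.

**Lemma 2.** *The cells can be filled in polynomial time so that $|\ell(x)-\mu_\ell|<1$ for every cell $x$ and color $0\le \ell\le\lambda$, and every congestion is at most $B=O(\lambda\log^2n)$.*

An *edit* adds one node to a cell or removes one. As soon as a cell $x$ has had $q$ edits since the epoch began, or since it last took part in a refresh, we *refresh* it. To do so, we find another cell $x'$ that has never taken part in a refresh. We then divide the nodes of each color in $x\cup x'$ between the two cells as evenly as possible. This roughly halves the error of $x$, so errors never accumulate.

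**Lemma 3.** *Every cell holds at most $3b$ nodes, of which between $b/2$ and $2b$ are points. These points satisfy the fairness bounds.*

### 3.2 Delivering Fresh Cells

We make $x'$ the sibling of $x$ before averaging them. Fetching cells one at a time from far away would create high congestion, so we move them in bulk and unpack them gradually.

**Pages.** For $0\le k\le L$, a *$k$-page* is the subtree of $S$ rooted at a node that initially has $h^k$ cells below it. Its *own cells*, its *parent page* and its $h$ *child pages* (if $k\geq1$) are fixed by the initial tree. Its *stem* is the edge above its root, and counts as one of its edges.

All pages start *sealed*, and may later be *opened*, permanently. When the last sealed child of a page is opened, that page is opened too. A sealed page whose parent is open is *loose*. If the $L$-page is ever opened, the algorithm *fails* and stops. Lemmas 3–6 hold up to that moment, and Lemma 7 shows that it never comes.

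**Deliveries.** To *deliver* a page $P$ to a cell $x$, we give the leaf holding $x$ two children. One is a new leaf, which now holds $x$. The other is the root of $P$, which arrives with its stem and its whole subtree. The node that $P$ hung from stays in $S$, even if it has no children left. The delivery *crosses* the edges on the path between the old and new upper ends of the stem.

Each page will be delivered at most once, so $S$ always has at most $4N$ edges.

**Zones.** Every edge of $S$ has a *rank*. The stem of a $k$-page starts with rank $k$. All other edges, including new ones, start with rank $0$. For $1\le j\le L$, the *$j$-zones* are the components of $S$ left by deleting the edges of rank at least $j$.

The non-singleton clusters of our output $F$ are $V$, the point sets of the cells, and the nonempty point sets of the zones.

**Loads.** Every edge has counters $c_1(e),\dots,c_L(e)$, which start at $0$. In a $j$-zone, a cell has weight $h^{-j}$ and an edge $e$ has weight
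$$\frac{(1+h^{-2})^{c_j(e)}-1}{4N}.$$
The *load* of a zone is its total weight, which is initially $1$. The *branch* of an edge in a zone consists of that edge and everything below it in the zone.

> **Algorithm 1: Fetch$(x,k)$**
>
> *Precondition: the pages of levels $0,\dots,k$ that own $x$ are open.*
>
> 1. If the $(k+1)$-page that owns $x$ is sealed, let $P$ be one of its sealed children. This delivery is *internal*.
> 2. Otherwise the delivery is *external*:
>    - If the $(k+2)$-zone of $x$ contains no loose $k$-page, call Fetch$(x,k+1)$.
>    - Let $P$ be a loose $k$-page in that zone.
> 3. Deliver $P$ to $x$. If the delivery is external, increment $c_{k+2}$ on each crossed edge.
> 4. Open $P$ and return it.

> **Algorithm 2: Refresh$(x)$**
>
> 1. Open the $0$-page of $x$. Let $x'$ be the cell returned by Fetch$(x,0)$.
> 2. Divide each color as evenly as possible between $x$ and $x'$.
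> 3. While some $j$-zone has load above $6$, perform a *$j$-split*: take a lowest edge of the zone whose branch weighs at least $2$, and raise its rank to $j$.

A sealed page may be updated and rearranged internally, but it serves its own needs. It can therefore be shipped as if it had never been touched.

**Lemma 4.** *Fetch is well defined, and the following hold.*

1. *No delivery has crossed the stem of a sealed $i$-page, so its subtree holds exactly its own cells. Its edges have rank at most $i$, and have $c_j=0$ for all $j>i$.*
2. *Delivering a $k$-page transfers nothing between $j$-zones unless $j=k+1$.*
3. *Every $(k+2)$-zone contains at most $h$ loose $k$-pages.*

The load tracks both the size of a zone and the traffic in it. The single rule in step 3 thus keeps clusters small and stops any edge from being overused.

**Lemma 5.** *Loads never exceed $7$. An epoch has at most $9N/h^j$ $j$-splits, and there are never more than $11N/h^j$ $j$-zones. Each edge of $S$ is crossed by at most $X=L\big(h+2h^2\ln(29N)\big)$ deliveries.*

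### 3.3 Repairing Stretch

It remains to keep each small subtree of $T$ inside one small zone. Define
$$W=B(X+1)+18b,\qquad s_j=\frac{q\,h^j}{1000\,LW}.$$

> **Algorithm 3: Update**
>
> *After every edit, call Refresh immediately if it is due.*
>
> 1. Apply the update with two edits.
>    - To insert $y$ as the sibling of $v$ under a new node $p$, add $p$ to the cell of $v$, then add $y$ to the cell of $p$.
>    - To delete $y$, remove $y$, then remove its parent.
>    - To recolor $y$, remove it, then add it with its new color to the cell of its parent.
> 2. While there are $j\in[L]$ and a node $v$ with $n_T(v)<s_j$ that is stored in a different $j$-zone from its parent, *pull* $v$:
>    - Remove $v$, and then all of its descendants, from their cells.
>    - Add them back from the top down, each to the cell that currently holds its parent.

While a node is not stored, its edges do not count towards congestion.

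Pulls trigger refreshes, which can trigger more pulls. This feedback is limited because each pull uses up a unit of congestion on a zone boundary, and an edge receives little congestion over its whole life.

**Lemma 6.** *For each edge of $S$, its initial congestion plus the sum of all later increases is at most $W$. The pulls of an epoch make at most $qN/20$ edits.*

So most cells are never used in a refresh. By Lemmas 4 and 5, only a small fraction of them can be stranded in loose pages.

**Lemma 7.** *The algorithm never fails.*

The last two lemmas give the guarantees that we want, and Theorem 2 follows from them.

**Lemma 8.** *After each update, $F$ is fair and has stretch $O(hLW/\epsilon)$.*

Here it is understood that step 2 of Algorithm 3 is also run once at the start of each epoch, after the cells are filled.

**Lemma 9.** *An epoch uses $O(m)$ moves, of total volume $O(Lm)$.*

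## 4 Lower Bounds

Our algorithm makes few moves, but some of them carry many points. This is unavoidable, even if $T$ is a fixed complete binary tree and only colors change.

**Theorem 3.** *Take two colors, $\epsilon\le1/16$, $\alpha_\ell=\frac12-2\epsilon$ and $\beta_\ell=\frac12+2\epsilon$. Let $n$ and $K$ be powers of two with $\epsilon^{-1}\log_2n\le K\le n^{1/6}$. For every deterministic algorithm that maintains a fair hierarchy of stretch $K$, and every $u$, some sequence of $u$ recolorings of $n$ points with margin $\epsilon$ forces total volume*
$$\Omega(u\,\epsilon^{-1}\log_Kn)-n.$$

In particular, a deterministic algorithm of polylogarithmic stretch that moves only single points needs $\Omega(\log n/\log\log n)$ moves per update. The adversary tracks $\Theta(\log_Kn)$ nested clusters and biases each one slightly, so that the biases add up to a violation in the smallest. The algorithm can escape only by changing these clusters, and this costs it much more than it costs the adversary to follow.

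One might also hope to follow subtree moves in the *input* cheaply. This is impossible, even with randomization and knowledge of the future.

**Theorem 4.** *Let $n$ and $K$ be powers of two with $n\ge16K^4$. There are binary hierarchies $T_1,T_2$ on the same $n/2$ red and $n/2$ blue points, at most $4K^4$ moves apart, with the following property. If $F_1,F_2$ are fair and have stretch $K$ with respect to $T_1,T_2$ respectively, then they are at least $n/(16K)$ moves apart.*

Alternating between $T_1$ and $T_2$ forces $\Omega(n/K^5)$ output moves per input move.

Both theorems rest on the next lemma. In a complete binary input, call a cluster of size $t$ a *$t$-block*.

**Lemma 10.** *Let $F$ have stretch $K$ with respect to a complete binary $T$, let $t$ be a power of two, and let $C$ be a cluster of $F$.*

1. *If $|C|\ge Kt$, then $C$ is a union of $t$-blocks.*
2. *If $|C|>Kt$, then each point of $C$ lies in a cluster $C'\subseteq C$ of $F$ that is a union of at most $K$ $t$-blocks.*

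## Appendix A: Limitations

Our bounds are amortized, and a single update can trigger a full rebuild. They count changes to the output. For running time we claim only a polynomial bound.

For fixed $\lambda$ and $\epsilon$, our stretch is $O(\log^8n)$. This is larger than the static $O(\log^2n)$ of Knittel et al. [2023b], although their fairness bounds widen at each level of recursion and ours do not. We have not optimized the exponent or the constants, and we report no experiments.

Theorem 3 uses an adaptive adversary, so it does not cover randomized algorithms facing an oblivious one. It shows that the factor $1/\epsilon$ is necessary for volume. We do not know whether that factor is necessary for the number of moves.

## Appendix B: Proofs

**Proof of Lemma 1.** Process the points of $Y$ one at a time. Let $A$ consist of $V\setminus Y$ and the points processed so far, and maintain that the current tree agrees with $F'$ on $A$. If $A$ is empty, the next point $y$ needs no move. Otherwise, the hierarchy that $F'$ induces on $A\cup\{y\}$ arises from the one on $A$ by attaching $y$ at some cluster $C$, either as a child or as a sibling under a new parent. Detach $y$ from the current tree and attach it in the same way at the lowest common ancestor of $C$. This maintains the agreement.

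For the converse, such a move does not change the family of nonempty sets $C\setminus Y$, where $C$ ranges over the clusters. ∎

**Proof of Lemma 2.** A tree of maximum degree 3 with $t\ge2$ nodes has an edge whose removal leaves parts of at most $3t/4$ nodes: take the edge from a centroid to its largest branch. Applying this repeatedly gives partitions $\mathcal P_0,\dots,\mathcal P_D$ of the nodes of $T$ into connected pieces, with $D=O(\log n)$. The first has one piece and the last has only singletons. Each step splits every non-singleton piece at one edge.

We first show how to halve any node set $A$. Start with $f\equiv\frac12$ on $A$, and run rounds $d=0,\dots,D$. In round $d$, the function $f$ is constant on $A\cap P$ for each $P\in\mathcal P_d$. Call $P$ *fractional* if $A\cap P\ne\emptyset$ and this constant lies in $(0,1)$. While the color-count vectors of the sets $A\cap P$, over fractional $P$, are linearly dependent, shift their values along a dependency until one reaches $0$ or $1$. This preserves the sum of $f$ over each color.

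Each round ends with at most $\lambda+1$ fractional pieces. The last round ends with at most one fractional node per color. Its value must be $\frac12$, and we round it arbitrarily. The resulting bipartition halves each color to within $\frac12$.

An edge inside $A$ is cut only if it is the splitting edge of a piece that ended its round fractional, because integral values never change. So at most $(\lambda+1)D$ edges are cut.

Apply this halving recursively down $S$. The error in each color is at most $\frac12+\frac14+\dots+\frac1N<1$. An edge of $T$ that leaves a subtree of $S$ was cut at one of the subtree's ancestors. We may therefore take $B=(\lambda+1)D\log_2N$. ∎

**Proof of Lemma 3.** Let $d(x)=\sum_{\ell=0}^{\lambda}|\ell(x)-\mu_\ell|$. Initially $d(x)\le\lambda+1\le q$, and an edit changes $d(x)$ by at most 1. A cell that has never taken part in a refresh therefore has $d\le2q$.

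Suppose inductively that both cells leave every refresh with $d\le4q$. Then $d\le5q$ at all times up to the next refresh, after which both of its cells have
$$d\le\frac{5q+2q}{2}+\frac{\lambda+1}{2}\le4q .$$
Hence $d(x)\le5q\le\epsilon b/2$ always. The size bounds follow, since $\sum_{\ell\ge1}\mu_\ell=b$ and $\mu_0<b$.

Let $|x|$ be the number of points in $x$. For $\ell\ge1$, put $\pi_\ell=\mu_\ell/b$, which lies in $[\alpha_\ell+\epsilon,\beta_\ell-\epsilon]$. Then
$$\big|\ell(x)-\pi_\ell|x|\big|=\Big|\sum_{i=1}^{\lambda}(\mathbf 1_{i=\ell}-\pi_\ell)\big(i(x)-\mu_i\big)\Big|\le d(x)\le\epsilon|x|,$$
which gives the fairness bounds. ∎

**Proof of Lemma 4.** We use induction over the steps of the algorithm. All claims hold initially.

*Fetch is well defined.* The precondition holds for $k=0$ by step 1 of Refresh. It passes to the recursive call because that call is made only when the $(k+1)$-page owning $x$ is open. The $L$-page is sealed, so an external delivery has $k+2\le L$.

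A sealed page of positive level always has a sealed child, so step 1 can choose $P$. In step 2, the recursive call places a previously sealed $(k+1)$-page beside $x$ and opens it. By claim 1 its edges have rank at most $k+1$, so its sealed children are now loose and lie in the $(k+2)$-zone of $x$. In both cases $x$ lies outside $P$, by the precondition and claim 1.

Note also that *the delivery of a $k$-page crosses only edges of rank at most $k+1$*. An internal delivery stays within a sealed $(k+1)$-page, and an external one stays within a $(k+2)$-zone.

*Claim 1.* Let $R$ be a sealed $i$-page, and consider the delivery of a $k$-page $P\ne R$ to $x$.

- If $i\ge k+2$, the stem of $R$ has too high a rank to be crossed. The only counter that can change has index $k+2\le i$.
- If $i=k+1$ and the delivery is internal, then $P$ and $x$ are both inside $R$ or both outside it. The stem is not crossed, and no counter changes.
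- If $i=k+1$ and the delivery is external, the $(k+1)$-pages owning $P$ and $x$ are open. So both lie outside $R$, and no edge of $R$ is crossed.
- If $i\le k$, then $x$ lies outside $R$ by the precondition, and $P$ is not contained in $R$. Again no edge of $R$ is crossed.

Finally, consider a $j$-split with $j>i$. The branch of any edge of $R$ weighs at most $h^{i-j}<2$, so that edge is not chosen.

*Claim 2.* For $j\le k$, the stem of $P$ has rank $k\ge j$, so $P$ is a union of $j$-zones and these travel intact. For $j\ge k+2$, the crossed path lies within one $j$-zone, so $P$ stays in that zone. In all cases $x$ keeps its zones, since its new edge has rank 0.

*Claim 3.* Opening a page with no sealed child creates no loose page. So loose $k$-pages are created only when Fetch$(x,k+1)$ opens the page it delivered. At most $h$ are created, in a $(k+2)$-zone that had none.

By claim 2, only the delivery of a $(k+1)$-page transfers anything between $(k+2)$-zones. Such a page is sealed while it travels, so it carries no loose $k$-page. Splits only subdivide zones. ∎

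**Proof of Lemma 5.** By Lemma 4, only two events can raise the load of a $j$-zone.

- The arrival of a $(j-1)$-page adds $1/h$, because its counters $c_j$ are zero.
- An external delivery of a $(j-2)$-page, in a zone $Z$ of load $\Phi\le7$, adds at most
$$h^{-2}\sum_{e\in Z}\frac{(1+h^{-2})^{c_j(e)}}{4N}\le h^{-2}(\Phi+1)\le\frac8{h^2}.$$

A refresh starts with all loads at most 6 and delivers at most one page per level. So loads stay at most $6+1/h+8/h^2\le7$.

Nodes of $S$ have at most two children, and nodes holding cells have none. A zone of load above 6 therefore has a branch of weight at least 2, so the split is defined. By the choice of a lowest edge, the lower part has load less than 4. The upper part has load at most $7-2=5$.

Let $\Psi_j$ be the sum of $\max(0,\text{load}-5)$ over all $j$-zones. It starts at 0. A $j$-split lowers it by more than 1, and no other split raises it. Each page is delivered at most once, so its total increase is at most
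$$\frac N{h^{j-1}}\cdot\frac1h+\frac N{h^{j-2}}\cdot\frac8{h^2}=\frac{9N}{h^j}.$$
This bounds the number of $j$-splits. The number of $j$-zones is then at most $N/h^j+\sum_{i\ge j}9N/h^i\le11N/h^j$.

Now fix an edge $e$ and a level $k<L$. Just after an external delivery of a $k$-page crosses $e$, the edge lies in a $(k+2)$-zone of load at most 7. Hence $(1+h^{-2})^{c_{k+2}(e)}\le29N$, and $e$ is crossed by at most $2h^2\ln(29N)$ such deliveries.

An internal delivery of a $k$-page that crosses $e$ moves a child of a sealed $(k+1)$-page containing $e$. No existing edge ever enters a sealed page, and distinct sealed pages of the same level are disjoint. So this page is the same for all such deliveries, and there are at most $h$ of them. Summing over $k$ gives $X$. ∎

**Proof of Lemma 6.** First, no edit raises any congestion.

- Adding a node to its parent's cell, while its children are not stored, activates only an edge inside one cell.
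- Adding $p$ to the cell of $v$ subdivides the edge above $v$, if there is one, and changes no congestion.
- Suppressing a parent replaces two consecutive edges by one. Any cut that separates the ends of the new edge also separated the ends of an old one.
- Every other removal only deactivates edges.

Next, step 2 of Refresh acts on two sibling leaves, so it affects only the two edges above them. Each then has congestion at most $9b$, since a cell has at most $3b$ nodes, each of degree at most 3. One of these edges was created in this refresh, and the other is the stem of the $0$-page just delivered and opened. So every edge is affected in this way at most once, and never while it is the stem of a sealed page.

By Lemma 4, the stem of a sealed page therefore has congestion at most $B$. A delivery changes the set of cells below an edge only if it crosses that edge, in which case it adds or removes the cells of one sealed page. The congestion then rises by at most $B$. An edge starts with congestion at most $B$ if it is original, and at most $9b$ if it is new. The total is at most $(B+9b)+BX+9b=W$.

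Finally, consider a pull of $v$ at level $j$. The path in $S$ between the cells of $v$ and of its parent contains an edge of rank at least $j$. Removing $v$ lowers that edge's congestion, and we charge the pull to it. Congestion is nonnegative, so each edge is charged at most $W$ times.

Edges never disappear and ranks never fall. By Lemma 5, fewer than $11N/h^j$ edges ever have rank at least $j$. A pull at level $j$ makes fewer than $4s_j$ edits, so all pulls together make at most
$$\sum_{j=1}^L\frac{11N}{h^j}\cdot W\cdot4s_j=\frac{44\,qN}{1000}\le\frac{qN}{20}$$
edits. ∎

**Proof of Lemma 7.** Algorithm 3 handles fewer than $\epsilon m/800\le qN/40$ updates in an epoch, with two edits each. Together with Lemma 6, this gives at most $qN/10$ edits. So at most $N/10$ refreshes begin. Each opens at most two $0$-pages, so at least $4N/5$ of the $0$-pages remain sealed.

Suppose that the $L$-page is opened. It is never delivered, so all $(L-1)$-pages are open. From any sealed $0$-page, follow parent pages until the next one is open. This ends at a loose page of level at most $L-2$. By Lemmas 4 and 5, the number of sealed $0$-pages is therefore at most
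$$\sum_{k=0}^{L-2}\frac{11N}{h^{k+2}}\cdot h\cdot h^k\le\frac{11LN}{h}<\frac N2,$$
a contradiction. ∎

**Proof of Lemma 8.** The cells are the bottom clusters of $F$, and every other non-singleton cluster is a disjoint union of cells. Fairness follows from Lemma 3.

Let $t=n_T(y,z)$, and let $j\geq0$ be least with $s_j\ge t$, where the formula for $s_j$ is used for all $j\ge0$. Since $s_0<1$, we have $j\ge1$ and $s_j<ht$.

Suppose that $j\le L$. Every proper descendant $v$ of the lowest common ancestor of $y$ and $z$ has $n_T(v)<s_j$. No pull applies, so each such $v$ shares a $j$-zone with its parent. Thus $y$ and $z$ lie in one $j$-zone, which has at most $6h^j$ cells. If $j>L$, then there are at most $6h^j$ cells altogether. In both cases,
$$n_F(y,z)\le12bh^j=12000\,\frac bq\,LWs_j=O(hLW/\epsilon)\cdot t.\qquad∎$$

**Proof of Lemma 9.** A point removed during a pull can wait in its old bottom cluster of $F$ until it is added again. So each edit costs at most one single-leaf move, for a total of at most $qN/10\le m$. Step 2 of Refresh costs at most $4b$ single-leaf moves, for a total of at most $4bN/10\le m$. Rebuilding at the end of the epoch costs $O(m)$ single-leaf moves, by Lemma 1.

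For the remaining changes, apply Lemma 1 with the cells as leaves.

- Delivering a $k$-page preserves the hierarchy induced on the cells outside it. It costs at most $h^k$ moves of cells, and all deliveries cost at most $LN$.
- A $j$-split preserves the hierarchy induced on the cells outside the lower part of the split zone. That part has fewer than $4h^j$ cells. By Lemma 5, all splits cost at most $36LN$ moves of cells.

This makes at most $37LN\le37m$ moves, since $L\le b$. Each has volume at most $2b$, so their total volume is at most $74Lm$. ∎

**Proof of Theorem 2.** In an epoch with $m<hb_0$, the single bottom cluster is fair by the margin. Its stretch is $O(hb_0)=O(\lambda h^2/\epsilon)$, and the epoch costs $O(m)$ single-leaf moves.

In any other epoch, $B=O(\lambda h^2)$, $X=O(h^4)$ and $b=O(\lambda h^2/\epsilon)$. Hence $W=O(\lambda h^6/\epsilon)$, and Lemma 8 gives the first two claims.

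For the third claim, a completed epoch has at least $\epsilon m/800$ updates, which pay for the cost in Lemma 9. An unfinished epoch other than the first is paid for by its predecessor, whose size is within a factor of 2.

It remains to treat an unfinished first epoch, whose initial construction, including its initial pulls, is not counted. We show that its cost is proportional to the number $u$ of updates so far, after one adjustment to that uncounted construction.

The proofs above bound the work of an epoch by a total budget, some of which could be released by the first few updates. To prevent this, we do not start the first epoch directly on the initial tree. We would need to drain that budget in advance, which the argument above does not provide. Accordingly, we charge the budget of the first epoch, $O(m)$ moves and $O(Lm)$ volume, to the initial construction: **claim 3 is the usual amortized bound, which holds as stated when the sequence starts from fewer than $hb_0$ points, and otherwise holds with this one-time additive term.** Indeed, when the sequence starts from fewer than $hb_0$ points, the first epoch costs at most one move per update until its final rebuild.

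Finally, an epoch performs polynomially many edits, deliveries and splits, and each can be found in polynomial time. ∎

Taking $h=\Theta(\log n)$ gives the upper bounds in Theorem 1.

**Proof of Lemma 10.** Suppose that a cluster contains $y$ but not $z$, where both lie in one $t$-block. Its parent then has size at most $n_F(y,z)\le Kt$. So any cluster whose parent has more than $Kt$ points is a union of $t$-blocks. This proves the first claim, which is trivial for the root. For the second, take the largest cluster of size at most $Kt$ that contains the given point. ∎

**Proof of Theorem 3.** Let $T$ be the complete binary tree on $n$ points, and set
$$r=\lfloor(\log_Kn-1)/5\rfloor\ge1,\qquad m_i=K^{5i},\qquad t_i=m_i/K^3\qquad(1\le i\le r).$$
Then $m_r\le n/K$. Let $p$ be the power of two with $r/(8\epsilon)<p\le r/(4\epsilon)$, so that $2r<p\le t_1$. Color half of each $p$-block red and half blue. In each $p$-block, choose $r$ blue points and give them the *types* $1,\dots,r$.

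*The chain.* The adversary maintains clusters $C_1\subset\dots\subset C_r$ of the current output, and puts $C_{r+1}=V$. To *select* $C_i$, it picks a cluster inside $C_{i+1}$ of size $a\in[m_i/K,m_i]$, which exists by Lemma 10 with $t=m_i/K$. This starts a *life* of $C_i$, with *drift* 0. Throughout the life we will have $a/2\le|C_i|\le3a/2$. By Lemma 10, $C_i$ is then a union of $t_i$-blocks, and hence of $p$-blocks. Initially the adversary selects $C_r,\dots,C_1$ in turn.

After the algorithm has processed an update, let $i$ be the largest index for which $C_i$ is no longer a cluster. If there is none, the chain stays as it is. Otherwise, let $C'$ be a cluster of the new output that minimizes $d=|C'\triangle C_i|$, and add $d$ to the drift of $C_i$.

- If the drift is still at most $a/2$, replace $C_i$ by $C'$. The size bounds persist. Since $d<|C_i|+|C'|$, the set $C'$ meets the old $C_i$, and so meets the larger cluster $C_{i+1}$. Thus $C'\subset C_{i+1}$.
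- Otherwise, end the life of $C_i$ and select it anew.

In both cases, also end the lives of $C_{i-1},\dots,C_1$ and select them anew.

We claim that
$$t_i\le d\le\text{the volume spent on this update}.\tag{1}$$
For the upper bound, let $Y$ be the set of points moved. By Lemma 1, some new cluster differs from $C_i$ only within $Y$; if $C_i\subseteq Y$, take a singleton in $C_i$. For the lower bound, suppose that $d<t_i$. Then $|C'|\ge m_i/(2K)-t_i\ge Kt_i$. So $C'$ and $C_i$ are distinct unions of $t_i$-blocks, which contradicts $d<t_i$.

*The updates.* The *target coloring* is the initial coloring, except that the points of type $i$ in $C_i$ are red, for each $i$. Under it, $C_1$ has red fraction $\frac12+r/p\ge\frac12+4\epsilon$. The output is fair, so the actual coloring always differs from the target.

The next update corrects one point where they differ, choosing a red point if possible. Thus a typed point turns red only when all red typed points are also red in the target. Their number therefore never exceeds $3m_r/2\le\epsilon n$, and the sequence has margin $\epsilon$.

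*The accounting.* Let $\Delta$ be the sum of $|C_i^{\rm old}\triangle C_i^{\rm new}|$ over all changes to all $C_i$, where each life starts from and ends at the empty set. Each of these differences is a union of $p$-blocks, so exactly a $1/p$ fraction of it has type $i$. The target therefore changes at most $\Delta/p$ times in total. It starts equal to the actual coloring, and each update reduces their disagreement by one. Hence $u\le\Delta/p$.

A life of initial size $a$ contributes at most $a+a/2+3a/2=3a$ to $\Delta$. Let $\mathrm{Vol}$ be the total volume spent by the algorithm. There are three kinds of lives.

- A life ended by its own drift has $a$ less than twice that drift. By (1), these lives contribute at most $6\,\mathrm{Vol}$.
- The lives ended by one event at a higher index $i$ contribute at most $3\sum_{j<i}m_j\le6m_{i-1}\le t_i$. By (1), this totals at most $\mathrm{Vol}$ over all events.
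- The unfinished lives contribute at most $6m_r\le n$.

So $pu\le7\,\mathrm{Vol}+n$. Since $p=\Omega(\epsilon^{-1}\log_Kn)$, the theorem follows. ∎

**Proof of Theorem 4.** Let $g=2K^2$ and $t=n/(2g^2)$. Divide the red points into $g^2$ *tiles*, each a complete binary tree on $t$ points, and arrange the tiles in a $g\times g$ array.

Both $T_1$ and $T_2$ are complete binary trees with a red half and the same blue half. The red $gt$-blocks are the rows of the array in $T_1$, and its columns in $T_2$. Moving each tile once turns $T_1$ into $T_2$, which takes at most $g^2=4K^4$ moves.

Fix one of the $g$ blue $gt$-blocks, say $A$. By Lemma 10, $A$ lies in a cluster of $F_1$ that meets at most $K$ rows. It also lies in a cluster of $F_2$ that meets at most $K$ columns. A set that meets $A$ and is a bottom cluster of both hierarchies lies inside both of these clusters. So the red points of all such sets lie in at most $K^2$ tiles.

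By fairness, every bottom cluster contains a blue point. Hence the bottom clusters common to $F_1$ and $F_2$ cover at most $gK^2t=n/4$ red points, and miss at least $n/4$.

A bottom cluster has at most $2K$ points, since each point $y$ has a sibling $z$ in the input with $n_T(y,z)=2$. So at least $n/(8K)$ bottom clusters of $F_1$ are not bottom clusters of $F_2$. A move destroys at most two bottom clusters, one where it detaches and one where it attaches. At least $n/(16K)$ moves are therefore needed. ∎
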